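# Growth Exponents for Identification With Effective Secrecy over Positive Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possible growth exponents of effectively secret identification codes are determined for discrete memoryless wiretap channels without zero transition probabilities. The default distribution is fixed and i.i.d., and the bounds on errors and leakage are fixed and small. Either the largest code size $M_n$ is eventually at most one, or $\log\log M_n=n^{\beta+o(1)}$. The exponents that occur are exactly $1/2$, $3/4$, and the rational numbers in $[5/6,1]$. Each of them occurs on a channel over which effectively secret transmission carries only $\Theta(\sqrt n)$ bits. For such channels, a single-letter converse with an auxiliary variable shows that coding over a prefix channel is optimal up to a factor $O(\log n)$ in $\log\log M_n$.

## I. Introduction

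In identification (ID), the receiver, Bob, has one message in mind and only decides whether Alice has sent it. With randomized encoding, a discrete memoryless channel of positive capacity supports $\log\log M=\Theta(n)$ for $M$ messages and block length $n$, and the constant is the transmission capacity [4], [5].

Effective secrecy [6] requires that the observation of a warden, Willie, resemble a default distribution and reveal almost nothing about the message. If the default is silence, one obtains covert communication, which typically carries $\Theta(\sqrt n)$ bits [7]–[9]. Zhang and Tan [10] proved the corresponding law $\log\log M=\Theta(\sqrt n)$ for ID over binary-input channels, with covertness averaged over the messages. Lentner and Kramer [11] interpolated between the square-root and linear laws for transmission by letting the default depend on $n$.

ID with effective secrecy for every message was introduced by Ibrahim, Ferrara and Deppe [2]. Rosenberger et al. [1] bounded its capacity from below by a maximum of $I(U;Y)$ over prefix channels $U\to X$, and from above by a maximum of $I(X;Y)$. The extended version [3] has bounds of the same form. It is remarked in [1, Sec. III] that zero capacity may still allow slower growth, as in covert communication. The bounds of [1]–[3] concern the linear scale and do not say which slower laws are possible.

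Here, we answer this question for channels without zero transition probabilities and a fixed i.i.d. default. When the errors and the leakage are small and ID is possible at all,

$$\log\log M_n=n^{\beta+o(1)},\qquad \beta\in\mathcal B:=\{\tfrac12,\tfrac34\}\cup\big(\mathbb Q\cap[\tfrac56,1]\big).$$

For every $\beta\in\mathcal B$ we construct a channel with this exponent on which transmission obeys the square-root law. So under effective secrecy, the order of the transmission throughput does not determine the order of $\log\log M_n$.

The gain comes from the randomness that Alice must send anyway to imitate the default. With the help of $\sqrt n$ covert bits, Bob may be able to decode much more than $\sqrt n$ bits of it. The tradeoff is of the kind found by Ahlswede and Csiszár for common randomness [12].

To show that no code does much better, we write Bob's channel as a slightly cleaner channel followed by noise. We prove that stealth also constrains the output of the cleaner channel. Bob's output densities are then close to polynomials of low degree, which can be counted. Low-degree approximation under noise is a standard tool [13], and Ye, Bergh and Datta [14] used a related covering argument for ID over the qubit depolarizing channel.

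Section II fixes the model, Section III states the results, and Section IV gives an example with exponent $3/4$. Section V contains the counting argument. The two theorems are proved in Sections VI and VII, and Section VIII concludes.

## II. Preliminaries

Alphabets are finite, logarithms are natural, and $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$. Positive constants $c,C$ may change from line to line and never depend on $n$. We write $a\asymp b$ if $cb\le a\le Cb$.

### A. Channels

A discrete memoryless wiretap channel has marginal channels $W_Y:\mathcal X\to\mathcal P(\mathcal Y)$ to Bob and $W_Z:\mathcal X\to\mathcal P(\mathcal Z)$ to Willie. It is *positive* if all entries of $W_Y$ and $W_Z$ are at least some $w>0$. The output distribution of a channel $W$ for the input distribution $P$ is $PW$.

### B. Identification codes and effective secrecy

An ID code of length $n$ consists of encoding distributions $E_m\in\mathcal P(\mathcal X^n)$ and decision sets $\mathcal D_m\subseteq\mathcal Y^n$, $1\le m\le M$, such that

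$$E_mW_Y^n(\mathcal D_m)\ge1-\lambda_1,\qquad E_mW_Y^n(\mathcal D_{m'})\le\lambda_2\quad(m'\ne m).\tag{1}$$

It is *effectively secret* for the default $Q_Z$ if

$$D(E_mW_Z^n\,\|\,Q_Z^n)\le\delta\quad\text{for every }m.\tag{2}$$

There is no shared key. Let $M_n$ be the largest size of such a code. Let $M_n^{\mathrm T}$ be the largest size of an effectively secret transmission code, which has disjoint decision sets and satisfies (2) and the first condition in (1).

**Standing assumptions.** The channel is positive. The numbers $\lambda_1,\lambda_2,\delta>0$ are fixed, with $\lambda_1+\lambda_2<1$. The set $\mathcal P_0=\{P:PW_Z=Q_Z\}$ is nonempty. (If it is empty, Lemma 2 below shows that no code exists for large $n$.)

### C. Prefix channels

Fix $P_0\in\mathcal P_0$ with the largest support $\mathcal X_0$. By convexity, $\mathcal P_0\subseteq\mathcal P(\mathcal X_0)$. Put $Q_Y=P_0W_Y$ and

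$$d_Y(P)=D(PW_Y\|Q_Y),\qquad d_Z(P)=D(PW_Z\|Q_Z),\qquad g=d_Z-d_Y.$$

We say that the channel, together with its default, is of

- *silent type* if $g\ge0$ on $\mathcal P(\mathcal X)$;
- *linear type* if $g<0$ somewhere on $\mathcal P(\mathcal X_0)$;
- *square-root type* if $g\ge0$ on $\mathcal P(\mathcal X_0)$ but not on all of $\mathcal P(\mathcal X)$.

We describe a finite auxiliary variable $U$ with $U-X-YZ$ by the random distribution $\Pi=P_{X|U}(\cdot|U)$, called a *prefix*. It is *admissible* if $\mathbb E\Pi\in\mathcal P_0$.

For the square-root type, each $P\in\mathcal P_0$ has $d_Y(P)\le d_Z(P)=0$, so $PW_Y=Q_Y$. Hence an admissible prefix satisfies $I(U;Y)=\mathbb Ed_Y(\Pi)$ and $I(U;Z)-I(U;Y)=\mathbb Eg(\Pi)\ge0$. For $t\ge0$, define

$$R(t)=\max_{\substack{P_{UX}:\ P_XW_Z=Q_Z\\ I(U;Z)-I(U;Y)\le t}}I(U;Y),\qquad \varphi(t)=t+R(t).\tag{3}$$

By Carathéodory's theorem, $|\mathcal X|+2$ values of $U$ suffice, and the maximum is attained. The function $R$ is nonnegative and nondecreasing, and it is concave because admissible prefixes can be mixed. The value $R(0)$ is the expression in the lower bound of [1].

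## III. Results

The linear type is covered by earlier work.

**Proposition 1** ([1, Sec. III], [2], [5]). *If some admissible prefix has $I(U;Y)>I(U;Z)$, then $\log\log M_n\ge cn$ for large $n$. For every channel, $\log\log M_n\le Cn$.*

To apply it, suppose that $g(P)<0$ with $P\in\mathcal P(\mathcal X_0)$. Let $\Pi=P$ with a small probability $s$, and $\Pi=(P_0-sP)/(1-s)$ otherwise. Then $\mathbb E\Pi=P_0$ and $I(U;Z)-I(U;Y)=sg(P)+O(s^2)<0$.

For the square-root type, we prove the following bounds.

**Theorem 1.** *For a positive channel of square-root type, let*

$$\Psi_n=\min\{n\varphi(n^{-1/2}),\ n/\log n\}.$$

*Then, for all large $n$,*

$$c\,\Psi_n\le\log\log M_n\le C\,\Psi_n\log n,\qquad \log M_n^{\mathrm T}\asymp\sqrt n.$$

**Theorem 2.** *For every positive channel of square-root type, there is a $\beta\in\mathcal B$ with $n\varphi(n^{-1/2})\asymp n^\beta$. Conversely, every $\beta\in\mathcal B$ arises from a positive channel of square-root type.*

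In particular, $cn^\beta\le\log\log M_n\le Cn^\beta\log n$ whenever $\beta<1$. Together with Proposition 1 and the treatment of the silent type in Section VI-A, this gives the classification.

**Corollary 1.** *Under the standing assumptions, let $\lambda_1+\lambda_2+\sqrt{2\delta}<1$. For the silent type, $M_n=1$. For the other types, $\log\log M_n=n^{\beta+o(1)}$, where $\beta$ does not depend on $\lambda_1,\lambda_2,\delta$. The set of exponents that occur is exactly $\mathcal B$.*

*Remark 1.* Within the square-root type, the proof shows that $\beta=1/2$ if and only if $d_Y\le(1-c)d_Z$ on $\mathcal P(\mathcal X_0)$ for some $c>0$. Without such a uniform advantage for Willie, the exponent is at least $3/4$.

*Remark 2.* If $W_Y=W_Z$, the channel is of silent type, although $I(U;Y)=I(U;Z)$ may be positive. This is why we use the lower bound of [1] only with strict inequality.

## IV. Example: Parallel binary channels

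Let $X=(X_1,X_2)\in\{\pm1\}\times\{0,1\}$, with the two components sent over independent channels. Write $\mathrm{BSC}_q$ for the binary symmetric channel with crossover probability $q$.

- The bit $X_1$ reaches Bob through $\mathrm{BSC}_{3/8}$. It reaches Willie through $\mathrm{BSC}_{1/4}$ followed by an erasure with probability $\epsilon\in(0,1)$.
- The bit $X_2$ reaches Bob through $\mathrm{BSC}_{1/8}$ and Willie through $\mathrm{BSC}_{1/4}$.

The default is Willie's output for uniform $X_1$ and $X_2=0$. The channel is positive, and $\mathcal X_0=\{\pm1\}\times\{0\}$. For uniform $X_1$ and $X_2=1$,

$$g=\tfrac12\log3-\tfrac34\log7<0.\tag{4}$$

A sign with mean $s$ has divergence $J(s)=\sum_{j\ge1}s^{2j}/(2j(2j-1))$ from a uniform sign. An input on $\mathcal X_0$ with $\mathbb EX_1=\theta$ therefore has $d_Y=J(\theta/4)\asymp\theta^2$ and

$$g=(1-\epsilon)J(\theta/2)-J(\theta/4)=\sum_{j\ge1}\frac{(1-\epsilon)4^{-j}-16^{-j}}{2j(2j-1)}\,\theta^{2j}.$$

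If $\epsilon<3/4$, then $g\asymp\theta^2$, so $\varphi(t)\asymp t$. If $\epsilon>3/4$, then $g<0$ for small $\theta\ne0$, and the type is linear.

If $\epsilon=3/4$, the first coefficient vanishes and all others are positive, so $g\asymp\theta^4$. Jensen's inequality gives $R(t)\le C\sqrt t$. For small $t$, a symmetric prefix with $\theta=\pm ct^{1/4}$ gives $R(t)\ge c\sqrt t$. We obtain:

| Erasure probability | Type | $\log\log M_n$ |
|---|---|---|
| $\epsilon<3/4$ | square-root | $n^{1/2+o(1)}$ |
| $\epsilon=3/4$ | square-root | $n^{3/4+o(1)}$ |
| $\epsilon>3/4$ | linear | $\Theta(n)$ |

At the threshold, Alice's codewords bias each symbol of $X_1^n$ by about $\pm n^{-1/8}$. Each observer gains information of order $n^{3/4}$ about the codeword, but Willie's lead is only of order $\sqrt n$. Sending $\Theta(\sqrt n)$ ones in $X_2^n$ reverses that lead.

In all three cases, the input $P_0^n$ satisfies (2) and has $I(X^n;Y^n)=nJ(1/4)$. Thus a converse that maximizes $I(X^n;Y^n)$ over stealthy inputs cannot separate them.

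## V. Auxiliary converse for noisy outputs

**Lemma 1.** *Let $Q\in\mathcal P(\mathcal Y)$ have full support, let $V:\mathcal X\to\mathcal P(\mathcal Y)$ be a channel, and let $W_Y=(V+\tau Q)/(1+\tau)$ with $0<\tau\le1$. Suppose that a code of length $n\ge2$ satisfies (1) and $D(E_mV^n\|Q^n)\le K$ for every $m$. Then*

$$\log\log M\le C\,\frac{K+1}{\tau}\,\log(n|\mathcal Y|),$$

*where $C$ depends only on $\lambda_1+\lambda_2<1$.*

*Proof.* Densities and norms refer to $Q^n$. Put $\rho=1/(1+\tau)$ and $\eta=(1-\lambda_1-\lambda_2)/4$.

Let $f_m$ be the density of $E_mV^n$. Then $E_mW_Y^n$ has density $Tf_m$, where $T$ is the $n$-th tensor power of $f\mapsto\rho f+(1-\rho)\mathbb E_Qf$. The operator $T$ is a contraction on $L^1$.

Choose an orthonormal basis of $L^2(Q)$ containing the constant function, and form the product basis of $L^2(Q^n)$. The *degree* of a basis function is its number of nonconstant factors. The operator $T$ multiplies a basis function of degree $j$ by $\rho^j$. The span $\mathcal H_d$ of the basis functions of degree at most $d$ has dimension at most $(n|\mathcal Y|)^d$.

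Let $L=(K+1)/\eta$ and $f_m'=f_m\mathbf 1\{f_m\le e^L\}$. Since $x\log x\ge-1$,

$$\|f_m-f_m'\|_1\le\frac1L\,\mathbb E\big[f_m\log f_m\,\mathbf 1\{f_m>1\}\big]\le\eta,\qquad\|f_m'\|_2^2\le e^L.$$

Take

$$d=\left\lceil\frac{L/2+\log(1/\eta)}{\log(1+\tau)}\right\rceil\le C\,\frac{K+1}\tau,$$

and let $h_m$ be the orthogonal projection of $Tf_m'$ onto $\mathcal H_d$. Then $\|Tf_m'-h_m\|_2\le\rho^de^{L/2}\le\eta$, and hence $\|Tf_m-h_m\|_1\le2\eta$.

By (1), $\|Tf_m-Tf_{m'}\|_1\ge8\eta$ for $m\ne m'$. So the open $L^1$ balls of radius $2\eta$ in $\mathcal H_d$ around the $h_m$ are disjoint, and they lie in the ball of radius $1+4\eta$ around zero. Comparing volumes gives $M\le(2+1/(2\eta))^{\dim\mathcal H_d}$. ∎

## VI. Proof of Theorem 1

### A. Single-letterization

The following is a divergence form of the Csiszár–Körner sum identity [15, Lemma 17.12]. For a channel $V:\mathcal X\to\mathcal P(\mathcal Y)$, put $d_V(P)=D(PV\|Q_Y)$.

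**Lemma 2.** *If $D(EW_Z^n\|Q_Z^n)\le\delta$, then there is a prefix $\Pi$ with*

$$D(EV^n\|Q_Y^n)\le\delta+n\,\mathbb E[d_V(\Pi)-d_Z(\Pi)],\qquad d_Z(\mathbb E\Pi)\le\delta/n.$$

*Proof.* Let $X^n\sim E$, and let $S^n$ and $Z^n$ be conditionally independent outputs of $V^n$ and $W_Z^n$. Put

$$a_i=D\big(P_{S^iZ_{i+1}^n}\,\|\,Q_Y^i\otimes Q_Z^{n-i}\big).$$

Let $\Pi_i$ be the conditional distribution of $X_i$ given $(S^{i-1},Z_{i+1}^n)$. The chain rule gives $a_i-a_{i-1}=\mathbb E[d_V(\Pi_i)-d_Z(\Pi_i)]$. Let $\Pi$ be $\Pi_i$ for an independent uniform index $i$. Summing over $i$ and using $a_0\le\delta$ proves the first claim. For the second, convexity and the product form of $Q_Z^n$ give

$$nd_Z(\mathbb E\Pi)\le\sum_id_Z(P_{X_i})\le a_0\le\delta.\qquad∎$$

For the silent type, Lemma 2 with $V=W_Y$ gives $D(E_mW_Y^n\|Q_Y^n)\le\delta$. By Pinsker's inequality, any two of Bob's output distributions are within $\sqrt{2\delta}$ in total variation. Hence $M_n=1$ under the assumption of Corollary 1.

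From now on the channel is of square-root type. We write $t_n=n^{-1/2}$ and $\varphi_n=\varphi(t_n)$.

### B. Converse

Define

$$\tau=\frac{w\,t_n}{8\varphi_n}\le\frac w8,\qquad V=(1+\tau)W_Y-\tau Q_Y.$$

Then $V$ is a channel with entries at least $w/2$. We claim that every $E_m$ satisfying (2) has

$$D(E_mV^n\|Q_Y^n)\le C\sqrt n.\tag{5}$$

First we compare $d_V$ with $d_Y$. Let $v=PW_Y-Q_Y$, so that $PV=Q_Y+(1+\tau)v$. For $1\le s\le1+\tau$,

$$\frac{d}{ds}D(Q_Y+sv\|Q_Y)=\sum_yv(y)\log\frac{Q_Y(y)+sv(y)}{Q_Y(y)}\le\frac4w\|v\|_1^2\le\frac8w\,d_Y(P),$$

where the last step is Pinsker's inequality. Integrating over $s$ gives

$$d_V\le(1+t_n/\varphi_n)\,d_Y.\tag{6}$$

Next we make the prefix $\Pi$ from Lemma 2 admissible. By Pinsker's inequality, $\|(\mathbb E\Pi)W_Z-Q_Z\|_1\le Ct_n$. Hoffman's bound [16] states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its linear constraints. So some $P^*\in\mathcal P_0$ has $\|\mathbb E\Pi-P^*\|_1\le Ct_n$.

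A maximal coupling yields a stochastic matrix $\Gamma$ with $(\mathbb E\Pi)\Gamma=P^*$ that changes a letter drawn from $\mathbb E\Pi$ with probability at most $Ct_n$. Thus $\Pi^*=\Pi\Gamma$ is admissible, and $\mathbb E\|\Pi^*-\Pi\|_1\le Ct_n$.

By positivity, $d_V$ and $d_Z$ are Lipschitz, uniformly in $n$. With $t=\mathbb Eg(\Pi^*)\ge0$, inequality (6) therefore gives

$$\mathbb E[d_V(\Pi)-d_Z(\Pi)]\le Ct_n+\frac{t_n}{\varphi_n}\,\mathbb Ed_Y(\Pi^*)-t.\tag{7}$$

Since $R$ is nonnegative, nondecreasing and concave,

$$\mathbb Ed_Y(\Pi^*)\le R(t)\le\varphi_n(1+t/t_n).$$

So the right side of (7) is at most $Ct_n$, and Lemma 2 proves (5).

Lemma 1 with $K=C\sqrt n$ now yields $\log\log M_n\le Cn\varphi_n\log n$. Together with $\log\log M_n\le Cn$, this is the upper bound for ID.

For transmission, (5) and data processing give $D(E_mW_Y^n\|Q_Y^n)\le C\sqrt n$. This bounds the mutual information between a uniform message and $Y^n$, so $\log M_n^{\mathrm T}\le C\sqrt n$ by Fano's inequality.

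### C. Achievability

We give each message its own random codebook, as in [10], and use the soft-covering argument of [6]. The prefix depends on $n$.

*The prefix.* Fix $P_1$ with $g(P_1)=-\gamma<0$. Choose $a>0$ with $a^2\chi^2(P_1W_Z\|Q_Z)\le\delta/8$, and put

$$b=\frac{a\gamma}8,\qquad\xi_0=\min\Big\{\frac12,\ 4b,\ \frac{b^2w^2}{12}\Big\},\qquad\xi=\frac{\xi_0\Psi_n}{n\varphi_n}\le\xi_0.$$

For large $n$, let $\Pi=P_1$ with probability $at_n$. With probability $\xi$, draw $\Pi$ from a prefix attaining $R(t_n)$. Otherwise let $\Pi=P_0$.

Put $A_Y=n\mathbb Ed_Y(\Pi)$ and $A_Z=n\mathbb Ed_Z(\Pi)$. Then $A_Y=a\,d_Y(P_1)\sqrt n+\xi nR(t_n)$, and $a\,d_Y(P_1)\ge a\gamma\ge\xi$. Hence

$$\xi_0\Psi_n\le A_Y\le\frac{\xi_0n}{\log n}+C\sqrt n,\qquad A_Y-A_Z\ge(a\gamma-\xi)\sqrt n\ge4b\sqrt n.\tag{8}$$

A *word* $\pi=(\pi_1,\dots,\pi_n)$ consists of independent copies of $\Pi$. It is sent by drawing $X_i\sim\pi_i$ independently. Let

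$$L_Y(\pi,y^n)=\sum_i\log\frac{(\pi_iW_Y)(y_i)}{Q_Y(y_i)},$$

and define $L_Z$ in the same way. When a random word is sent, $L_Y$ and $L_Z$ are sums of bounded i.i.d. terms, with means $A_Y$ and $A_Z$.

By positivity and Pinsker's inequality, the square of the $i$-th term of $L_Y$ is at most $2d_Y(\pi_i)/w^2$, and likewise for $L_Z$. So both variances are at most $2A_Y/w^2$. Bernstein's inequality, (8) and the choice of $\xi_0$ give, for large $n$,

$$\Pr\big[|L_Y-A_Y|>b\sqrt n\big]\le2\exp\Big(-\frac{b^2n}{4A_Y/w^2+C\sqrt n}\Big)\le n^{-2}.\tag{9}$$

The same bound holds for $|L_Z-A_Z|$.

Averaged over the word, Bob's output is i.i.d. with distribution $\bar Q_Y=Q_Y+at_n(P_1W_Y-Q_Y)$, and similarly for Willie. The densities $r_Y=\bar Q_Y^n/Q_Y^n$ and $r_Z=\bar Q_Z^n/Q_Z^n$ therefore satisfy

$$\mathbb E_{Q_Y^n}r_Y^2\le C,\qquad\mathbb E_{Q_Z^n}r_Z^2=\Big(1+\frac{a^2}n\chi^2(P_1W_Z\|Q_Z)\Big)^n\le e^{\delta/8}.\tag{10}$$

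*The code.* Let $N=\lceil\exp(A_Y-2b\sqrt n)\rceil$. By (8), $\log N\ge A_Y/2$ and $\log N\ge A_Z+2b\sqrt n$. For each message $m$, draw $N$ words, all independently. The encoder $E_m$ sends one of them, chosen uniformly. The set $\mathcal D_m$ contains all $y^n$ such that $L_Y(\pi,y^n)\ge A_Y-b\sqrt n$ for some word $\pi$ of $m$.

By (9), the expected error of the first kind is at most $n^{-2}$. For every codebook, Markov's inequality gives $Q_Y^n(\mathcal D_m)\le Ne^{-A_Y+b\sqrt n}\le2e^{-b\sqrt n}$. By (10) and the Cauchy–Schwarz inequality,

$$\bar Q_Y^n(\mathcal D_m)\le Ce^{-b\sqrt n/2}.\tag{11}$$

*Effective secrecy.* Let $\Delta=\max\{0,L_Z-A_Z-b\sqrt n\}$ for the word that is sent. Then $e^{L_Z}/N\le e^{\Delta-b\sqrt n}$, and $\mathbb E\Delta\le C/n$ by (9). Apply Jensen's inequality, first to the other $N-1$ words and then to $Z^n$. With (10), this gives

$$\begin{aligned}\mathbb ED(E_mW_Z^n\|Q_Z^n)&\le\mathbb E\log\big(e^{L_Z}/N+r_Z(Z^n)\big)\\&\le\mathbb E\Delta+\log\big(e^{-b\sqrt n}+e^{\delta/8}\big)=\delta/8+o(1).\end{aligned}$$

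Call a message *bad* if it violates (2) or the first condition in (1). For large $n$, each message is bad with probability at most $1/4$. So with probability at least $1/2$, at most half of the messages are bad.

*Errors of the second kind.* Let $m\ne m'$ and condition on the words of $m'$. Then $E_mW_Y^n(\mathcal D_{m'})$ is an average of $N$ i.i.d. variables in $[0,1]$, whose mean is at most $\lambda_2/2$ by (11). By Hoeffding's inequality, it exceeds $\lambda_2$ with probability at most $e^{-N\lambda_2^2/2}$.

Take $\lfloor e^{N\lambda_2^2/8}\rfloor$ messages. By the union bound, the probability that some pair violates the second condition in (1) tends to zero. Deleting the bad messages from a suitable realization gives

$$\log\log M_n\ge\log N-C\ge c\,\Psi_n.$$

*Transmission.* Take $\lfloor e^{b\sqrt n/4}\rfloor$ messages instead, with the disjoint decision sets $\mathcal D_m\setminus\bigcup_{m'\ne m}\mathcal D_{m'}$. By (9) and (11), the expected error of each message tends to zero. The same deletion gives $\log M_n^{\mathrm T}\ge c\sqrt n$. ∎

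## VII. Proof of Theorem 2

### A. The exponent is rational

The admissible prefixes with $|\mathcal X|+2$ values form a compact semialgebraic set. By positivity, $\mathbb Eg(\Pi)$ and $\mathbb Ed_Y(\Pi)$ are real analytic in a neighborhood of it. Hence $\varphi$ is globally subanalytic, that is, definable in the real field with restricted analytic functions.

Every positive globally subanalytic function on $(0,1)$ is asymptotic to $ct^\kappa$ as $t\to0$, for some $c>0$ and some rational $\kappa$ [17]. Since $t\le\varphi(t)\le C$ on $(0,1)$, we have $0\le\kappa\le1$. Thus

$$n\varphi(n^{-1/2})\asymp n^\beta,\qquad\beta=1-\kappa/2.$$

It remains to show that the possible values of $\kappa$ are $1$, $1/2$, and the rationals in $[0,1/3]$.

We first change coordinates. For $P\in\mathcal P(\mathcal X_0)$, put $\theta=PW_Z-Q_Z$. These vectors form a polytope $\Theta$, which we regard as a subset of its linear span. Since $P_0$ has support $\mathcal X_0$, the origin is an interior point.

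If $P$ and $P'$ give the same $\theta$, then $P_0+s(P-P')\in\mathcal P_0$ for small $s$, and so $PW_Y=P'W_Y$. Hence $PW_Y$ is an affine function of $\theta$. It follows that $g$ is an analytic function of $\theta$, with $g\ge0$ on $\Theta$ and $g(0)=0$.

We have $d_Z\asymp|\theta|^2$. Moreover, $\mathbb Ed_Z-t\le\mathbb Ed_Y\le\mathbb Ed_Z$ for every prefix allowed in (3). Therefore

$$\varphi(t)\asymp t+S(t),\qquad S(t)=\sup\{\mathbb E|\theta|^2:\ \mathbb E\theta=0,\ \mathbb Eg(\theta)\le t\},\tag{12}$$

where the supremum is over finitely supported random vectors in $\Theta$.

### B. The two gaps

**Lemma 3.** *Either $\kappa=1$, or $\kappa=1/2$, or $\kappa\le1/3$.*

*Proof.* The gradient of $g$ vanishes at $0$, and its Hessian there is positive semidefinite. Let $\mathcal N$ be the kernel of the Hessian, and write $\theta=(v,u)\in\mathcal N\oplus\mathcal N^\perp$.

By the implicit function theorem, the equation $\partial_ug(v,u)=0$ has an analytic solution $u=h(v)$ near $0$. It satisfies $h(v)=B(v)+O(|v|^3)$, where $B$ is a homogeneous quadratic map. Put $G(v)=g(v,h(v))\ge0$. Taylor's formula in $u$ gives, near $0$,

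$$g(v,u)-G(v)\asymp|u-h(v)|^2.\tag{13}$$

The function $G$ has no terms of degree at most two. Being nonnegative, it has no cubic term either. So $G=G_4+O(|v|^5)$ for a quartic form $G_4\ge0$. For the same reason, $G_4(e)=0$ implies $G(se)=O(s^6)$.

From (13) near the origin, and by compactness elsewhere, we obtain on all of $\Theta$

$$g(v,u)\le C(|v|^4+|u|^2),\qquad|u|\le C\big(|\theta|^2+\sqrt{g(\theta)}\big).\tag{14}$$

*First gap.* If $\mathcal N=\{0\}$ and $0$ is the only zero of $g$ in $\Theta$, then $g\ge c|\theta|^2$, and $\kappa=1$ by (12). Otherwise, at least one of the following choices is available for small $s>0$:

- For a unit vector $e\in\mathcal N$, let $\theta=\pm se$ with equal probabilities.
- For a zero $z\ne0$ of $g$, let $\theta=z$ with probability $s^2$, and $\theta=-s^2z/(1-s^2)$ otherwise.

Both choices have $\mathbb E\theta=0$, $\mathbb E|\theta|^2\ge cs^2$ and $\mathbb Eg\le Cs^4$. Hence $\kappa\le1/2$.

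*Second gap.* Define the subset of $\mathcal N^\perp$

$$\mathcal K=\{B(e):e\in\mathcal N,\ |e|=1,\ G_4(e)=0\}\ \cup\ \{u/|\theta|^2:\theta=(v,u)\in\Theta\setminus\{0\},\ g(\theta)=0\}.$$

It has the following property.

$(\ast)$ *If $\theta_j=(v_j,u_j)\in\Theta\setminus\{0\}$ and $g(\theta_j)=o(|\theta_j|^4)$, then a subsequence of $u_j/|\theta_j|^2$ converges to a point of $\mathcal K$.*

To see this, pass to a subsequence on which $\theta_j$ converges. A nonzero limit is a zero of $g$, and the claim follows. If the limit is $0$, then (13) gives $u_j=B(v_j)+o(|\theta_j|^2)$ and $G(v_j)=o(|\theta_j|^4)$. Thus $|v_j|/|\theta_j|\to1$. Along a further subsequence, $v_j/|\theta_j|\to e$ with $G_4(e)=0$, and $u_j/|\theta_j|^2\to B(e)$. This proves $(\ast)$, which also shows that $\mathcal K$ is compact.

*Case 1: $0\notin\operatorname{conv}\mathcal K$.* There is a linear functional $\Lambda$ with $\Lambda\ge2$ on $\mathcal K$; take $\Lambda=0$ if $\mathcal K$ is empty. We claim that

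$$|\theta|^2\le\Lambda(u)+C\sqrt{g(\theta)}\qquad\text{on }\Theta.\tag{15}$$

Otherwise there are $\theta_j\ne0$ with $|\theta_j|^2>\Lambda(u_j)+j\sqrt{g(\theta_j)}$. The second bound in (14) then gives $\sqrt{g(\theta_j)}=o(|\theta_j|^2)$. By $(\ast)$, the numbers $\Lambda(u_j)/|\theta_j|^2$ have a limit point that is at least $2$. But they are all less than $1$, a contradiction.

Taking expectations in (15) for a centered $\theta$ yields $S(t)\le C\sqrt t$. Hence $\kappa\ge1/2$.

*Case 2: $0\in\operatorname{conv}\mathcal K$.* There are finitely many unit vectors $e_i\in\mathcal N$ with $G_4(e_i)=0$, zeros $z_j=(v_j,u_j)\ne0$ of $g$, and nonnegative weights $\alpha_i,\alpha_j'$ of total sum $1/2$, such that

$$\sum_i\alpha_iB(e_i)+\sum_j\alpha_j'\frac{u_j}{|z_j|^2}=0.\tag{16}$$

For small $s>0$, put mass $\alpha_i/2$ on each of the two points $(\pm se_i,h(\pm se_i))$, and mass $\alpha_j's^2/|z_j|^2$ on $z_j$. This measure has total mass at most $3/4$ and second moment at least $s^2/2$. The integral of $g$ is $O(s^6)$.

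The first moment of the measure has $v$-component $O(s^2)$. By (16), its $u$-component is $O(s^3)$. Put the remaining mass, which is at least $1/4$, on the one point that makes the mean zero. This point lies in $\Theta$, and the value of $g$ there is $O(s^6)$ by (14). Thus $S(Cs^6)\ge s^2/2$, and $\kappa\le1/3$. ∎

### C. Polynomials with a prescribed exponent

Chains of binomials are a familiar source of extremal Łojasiewicz exponents; see [18]. We use quadratic binomials in order to reach every rational $\ell\ge3$.

**Lemma 4.** *Let $\ell\in\{1,2\}$, or let $\ell\ge3$ be rational. There is a polynomial $p$ on some $\mathbb R^k$, without constant or linear terms, such that:*

1. *$p(\theta)\ge c|\theta|^{2\ell}$ near $0$;*
2. *for each small $s>0$, some finitely supported random vector $\theta$ with $\mathbb E\theta=0$ satisfies $|\theta|\asymp s$ and $p(\theta)\le Cs^{2\ell}$ with probability one.*

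*Proof.* For $\ell\in\{1,2\}$, take $p(\theta)=\theta^{2\ell}$ on $\mathbb R$. Otherwise write $\ell=3+r/q$ with integers $r\ge0$ and $q\ge1$. Let $L=q+r$ and $\theta=(x_0,\dots,x_L,y_1,y_2)$. Let $p$ be the sum of the squares of the polynomials

$$x_ix_{j+1}-x_{i+1}x_j\qquad(0\le i<j<L),\tag{17}$$

$$x_L^2,\qquad y_1^2-x_0^2,\qquad y_2^2-x_0^2,\tag{18}$$

$$x_0(x_q-y_1y_2),\qquad x_0^2x_r.\tag{19}$$

For property 2, take independent uniform signs $\sigma_1,\sigma_2$ and put

$$x_j=\sigma_1\sigma_2\,s^{1+j/q},\qquad y_1=\sigma_1s,\qquad y_2=\sigma_2s.$$

This vector is centered and has norm of order $s$. All polynomials in (17)–(19) vanish on it, except for $x_L^2=s^{4+2r/q}\le s^\ell$ and $x_0^2x_r=\pm s^\ell$.

Suppose that property 1 fails. Then all the polynomials are $o(|\theta|^\ell)$ along some sequence of nonzero $\theta\to0$. Every limit point of $\theta/|\theta|$ is a common zero of the quadratic forms (17) and (18). At such a zero, $x_L=0$ and $x_j^2=x_{j-1}x_{j+1}$ for $1\le j<L$. Hence $x_1=\dots=x_L=0$ and $|y_1|=|y_2|=|x_0|$ there.

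Along the sequence we thus have $s:=|x_0|\asymp|\theta|$, $|y_1y_2|\sim s^2$, and $\omega:=x_1/x_0\to0$. Induction with (17) for $i=0$ gives

$$x_j/x_0=\omega^j+o(s^{\ell-2})\qquad(0\le j\le L).$$

Since $\ell-2\ge1$, the first polynomial in (19) forces $|\omega|^q\sim s$. Since $\ell-2>r/q$, it follows that $|x_r/x_0|\sim s^{r/q}$. But then $|x_0^2x_r|\sim s^\ell$, a contradiction. ∎

### D. Channels with a prescribed exponent

Take $\ell$ and $p$ from Lemma 4, and an integer $d\ge\max\{2\ell,\deg p\}$. Let $\mathcal A=\{-d,\dots,d\}^k$ and

$$F(s)=(1+s)\log(1+s)-s=\sum_{j\ge2}\frac{(-s)^j}{j(j-1)}.$$

The monomials of degree at most $d$ are linearly independent on $\mathcal A$. So the moments up to degree $d$ of a signed measure $\sigma$ on $\mathcal A$ can be prescribed freely. All Taylor coefficients of $F$ from degree two on are nonzero. We can therefore choose $\sigma$ such that

$$\sum_a\sigma(a)=0,\qquad\sum_a\sigma(a)\,a=0,\qquad\sum_a\sigma(a)F(\langle a,\theta\rangle)=p(\theta)+O(|\theta|^{d+1}).$$

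Let $\nu_Y$ be uniform on $\mathcal A$. Let $\nu_Z=\nu_Y+\varepsilon\sigma$, with $\varepsilon>0$ so small that $\nu_Z$ is positive. Both are probability distributions with mean zero. For $0<\zeta<1/(dk)$, define positive channels from $\{\pm\zeta\}^k$ to $\mathcal A$ by

$$W_Y'(a|x)=\nu_Y(a)(1+\langle a,x\rangle),\qquad W_Z'(a|x)=\nu_Z(a)(1+\langle a,x\rangle).$$

Use them for the component $X_1$ in Section IV, and keep the channels for $X_2$. The default is again Willie's output for uniform $X_1$ and $X_2=0$. Then $\mathcal X_0=\{\pm\zeta\}^k\times\{0\}$.

On $\mathcal P(\mathcal X_0)$, the mean $\theta=\mathbb EX_1\in[-\zeta,\zeta]^k$ differs from the coordinate in (12) only by an invertible linear map. In terms of this mean,

$$g=\sum_a\big(\nu_Z(a)-\nu_Y(a)\big)F(\langle a,\theta\rangle)=\varepsilon p(\theta)+O(|\theta|^{d+1}).$$

The remainder is $o(p(\theta))$ by property 1, and it does not depend on $\zeta$. So for small $\zeta$ we have $g\asymp p$ on the whole cube. In particular $g\ge0$ there, and by (4) the channel is of square-root type.

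Property 1 and Jensen's inequality give $S(t)\le Ct^{1/\ell}$. Property 2 gives $S(t)\ge ct^{1/\ell}$ for small $t$. Hence

$$\kappa=1/\ell,\qquad\beta=1-\frac1{2\ell}.$$

This realizes every element of $\mathcal B$ other than $1$. For $\beta=1$, use the same construction with $\sigma=0$. Then $g=0$ on $\mathcal P(\mathcal X_0)$, so $S(t)\asymp1$ and $\kappa=0$. ∎

## VIII. Conclusion

For positive wiretap channels with a fixed i.i.d. default and small fixed errors and leakage, Corollary 1 lists all growth exponents of effectively secret ID. On channels where transmission obeys the square-root law, ID can exceed that law by a power of $n$. Theorem 1 shows that on these channels the prefix construction of [1], with a prefix depending on $n$, cannot be improved by more than a factor $O(\log n)$ in $\log\log M_n$.

We have not removed this factor. For $\beta<1$, it enters only through the dimension count in Lemma 1. We have also not treated channels with zero transition probabilities. For them, the cleaner channel of Section VI-B need not exist, and $g$ need not be analytic on the boundary.
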